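\documentclass{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\mz}{\mathbb{Z}}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\var}[1]{\mathrm{var}\left(#1\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{What long-range dependence implies for the expected length of a queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how far the autocorrelation of traffic constrains its expected queue length. The system is a discrete-time queue with a constant rate server and stationary arrivals, and the utilisation $\rho$ tends to one. If the variance of the work arriving in $n$ time units grows at least like $n^{2H}$, with $1/2<H<1$, then the expected queue length cannot be $o((1-\rho)^{-1/(2-2H)})$. This exponent and every larger one are attained by on/off sources which share one mean and one autocorrelation function. For long-range dependent autocorrelations which are completely monotone and regularly varying, an integral test identifies all the finite queue length curves which can occur, up to constant factors in queue length and spare capacity. Uncorrelated arrivals can improve on the classical order $1/(1-\rho)$ by a squared logarithm, and no smaller order can hold at all high loads.
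\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper determines what can be deduced about the expected length of a heavily loaded queue from the fact that its input is long-range dependent. Clegg \cite{clegg} found the expected queue length for a class of Markov modulated on/off sources and observed that it is infinite for the members of the class used to model long-range dependence. Gaussian traffic with the same Hurst parameter $H$ has a finite expected queue length \cite{norros}. Experiments on measured traffic suggest that correlations at long lags matter only when the load is very high \cite{clr}. It is therefore natural to ask how much queuing is forced by the correlations and how much belongs to the choice of model.

Here the source is any stationary sequence of non-negative amounts of work with finite mean $\lambda$. The server has rate $\lambda+c$, the expected queue length is $q(c)$ and the variance of the work arriving in $n$ time units is $V(n)$. The following results are proved for $c\to0$, the first three for $1/2<H<1$.
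\begin{itemize}
\item If $V(n)$ is at least of order $n^{2H}$ then $\limsup c^{1/(2-2H)}q(c)>0$, with an explicit constant (theorem \ref{thm:power}). No Markov, Gaussian or mixing assumption is made.
\item Let $R$ be an autocorrelation function which is completely monotone (a mixture of geometric sequences) and regularly varying with index $2H-2$. A finite, positive, non-increasing function $\phi$ is the curve $q$ of some source with autocorrelation $R$, up to constant factors on both axes, if and only if
$$
\liminf_{n\to\infty}\frac{1}{\sqrt{nR(n)}}\int_{R(n)}^1\sqrt{\frac{\phi(r)}{r}}\,dr>0
$$
(theorem \ref{thm:main}).
\item Every order $c^{-\beta}$ with $\beta\geq1/(2-2H)$ occurs within one family of on/off sources which have Hurst parameter $H$ and identical two-dimensional distributions (theorem \ref{thm:onoff}).
\item If $V(n)$ is at least of order $n$ then $\limsup c\log^2(1/c)\,q(c)>0$. There is a bounded source with uncorrelated arrivals and positive variance for which this limit superior is finite (theorem \ref{thm:white}).
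\end{itemize}
For example, when $H=0.8$ the Gaussian model gives the exponent $4$, while the exponents which can actually occur fill the range from $2.5$ upwards.

Section \ref{sec:model} sets out the model and its relation to earlier work. In section \ref{sec:lower} an inequality between $V$ and $q$ is derived for all sources. In section \ref{sec:build} bounded sources with a prescribed covariance are constructed. These two tools are applied to long-range dependent traffic in section \ref{sec:all} and to uncorrelated traffic in section \ref{sec:white}. In section \ref{sec:tests} the lower bounds are tested against examples.

\section{A stationary queuing model}
\label{sec:model}

A {\em source\/} is a strictly stationary sequence $\{Y_t:t\in\mz\}$ with $Y_t\geq0$ and mean $\lambda\in(0,\infty)$. It feeds a queue with an infinite buffer and spare capacity $c$, so that
$$
Q_{t+1}(c)=\left[Q_t(c)+Y_t-\lambda-c\right]^+.
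$$
The utilisation is $\rho=\lambda/(\lambda+c)$, so $c\sim\lambda(1-\rho)$ in heavy traffic. The equilibrium queue is the minimal stationary solution,
\begin{equation}
Q_t(c)=\sup_{k\geq0}\sum_{s=t-k}^{t-1}(Y_s-\lambda-c).
\label{eqn:queue}
\end{equation}
Let $q(c)=\E{Q_0(c)}$ and $V(n)=\var{Y_0+\dots+Y_{n-1}}$. Either may be infinite. Any system which completes at most $\lambda+c$ units of work per time unit has a backlog of at least \eqref{eqn:queue}. The lower bounds below therefore apply to the backlog for any number of servers and any service discipline.

\subsection{Related work}

Second order statistics have long been used to predict queuing performance. Li and Hwang \cite{li} use the power spectrum. Fendick and Whitt \cite{fendick} and Whitt and You \cite{whittyou} approximate the mean workload from the variance--time curve. Hajek and He \cite{hajek} showed, for particular families of sources, that the mean queue length can vary substantially while the mean and autocorrelation are held fixed. Theirs is the question closest to the one treated here. The practical relevance of long-range dependence is questioned in \cite{clr,grossglauser,ryu}. Vamvakos and Anantharam \cite{vamvakos} study its persistence through a leaky bucket for a particular class of inputs.

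Heavy traffic orders are known for specific models. Independent arrivals with finite positive variance give $1/c$ \cite{kingman}. Fractional Brownian input gives $c^{-H/(1-H)}$ \cite{norros}, and D\c{e}bicki, Kosi\'nski and Mandjes \cite{dkm} prove the corresponding limit in distribution for a wide class of Gaussian inputs. For the GI/G/1 queue with tail index $\alpha\in(1,2)$, Boxma and Cohen \cite{boxma} obtain limits in distribution with scaling exponent $1/(\alpha-1)$. Under the usual relation $H=(3-\alpha)/2$ \cite{heath} this equals $1/(2-2H)$. The exponent itself is therefore not new. What appears to be new is that it is a lower limit for every stationary source, together with the description of all the curves which can occur.

Several ingredients of the proofs are standard. It is familiar from perturbation analysis that the derivative of the workload with respect to the service rate is minus the age of the busy period. Mixtures of geometric correlations were used to produce long memory by Granger \cite{granger}, and the sources built here are modifications of Poisson shot noise. Uncorrelated stationary sequences can violate the central limit theorem \cite{herrndorf}, which is why theorem \ref{thm:white} does not conflict with diffusion approximations.

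\subsection{Basic properties of the system}

Formula \eqref{eqn:queue} makes sense for $c\geq0$ and any stationary integrable sequence $X$, of either sign, with $\lambda$ replaced by its mean. Write $q_X$ for the resulting curve. It is convex and non-increasing, it is unchanged when a constant is added to $X$, and $q_{\sigma X}(c)=\sigma q_X(c/\sigma)$ for $\sigma>0$. For jointly stationary $X$ and $X'$,
\begin{equation}
q_{X+X'}(c+c')\leq q_X(c)+q_{X'}(c').
\label{eqn:subadd}
\end{equation}
If each $X'_t$ has conditional mean zero given the sequence $X$ then, by Jensen's inequality,
\begin{equation}
q_{X+X'}(c)\geq q_X(c).
\label{eqn:jensen}
\end{equation}

A bound is also needed for quantities which can only rise slowly. Let $Z,Z'\geq0$ have the same distribution and a finite mean, and suppose that $Z'\leq Z+a$. The truncations $Z_y=\min(Z,y)$ and $Z'_y=\min(Z',y)$ have equal second moments and satisfy $Z'_y-Z_y\leq\min(Z',a)$. Therefore
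\begin{equation}
\E{(Z'_y-Z_y)^2}=2\E{Z'_y(Z'_y-Z_y)}\leq2\E{\min(Z,y)\min(Z,a)}.
\label{eqn:trunc}
\end{equation}
Letting $y\to\infty$ and using Fatou's lemma gives
\begin{equation}
\E{(Z'-Z)^2}\leq2\E{Z\min(Z,a)}\leq2a\E{Z}.
\label{eqn:rise}
\end{equation}
Suppose in addition that $Z'\geq Z-y$ for some $y\geq a$. Then $\Delta=[Z'-y]^+-[Z-y]^+$ has mean zero and $|\Delta|\leq y$. Also $\Delta\leq a$, and $\Delta\leq0$ unless $Z'>y$. Hence $\E{\Delta^2}\leq2y\E{\Delta^+}\leq2ya\Prob{Z>y}$, which is at most the right hand side of \eqref{eqn:trunc}. Since $Z'-Z=Z'_y-Z_y+\Delta$,
\begin{equation}
\E{(Z'-Z)^2}\leq8\E{\min(Z,y)\min(Z,a)}.
\label{eqn:risefall}
\end{equation}

\subsection{Notation}

These conventions hold throughout.
\begin{itemize}
\item $\gamma$ --- the exponent $1/(2-2H)$, which exceeds one for $1/2<H<1$.
\item $c_k$ --- the number $2^{-k}$.
\item $\|Z\|$ --- the norm $\E{Z^2}^{1/2}$.
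\item $|J|$ --- the length of an interval $J$.
\item $C$ --- a finite positive constant which may change between occurrences.
\item $q\approx\phi$ --- there is a $C\geq1$ with $C^{-1}\phi(Cc)\leq q(c)\leq C\phi(c/C)$ for all small $c>0$. If $\phi$ is a power of $c$, this says that $q/\phi$ is bounded above and away from zero for small $c$.
\end{itemize}

\section{Lower bounds for the queue}
\label{sec:lower}

\subsection{Splitting the arrivals by service rate}

The method is to feed the same source to servers of every rate. Fix $0<c\leq b$ with $q(c)<\infty$. For $r>c$, the $k$th sum in the definition of $Q_t(r)$ is at most $Q_t(c)-(r-c)k$, so the supremum is attained. Let $A_t(r)$ be the least $k$ which attains it. This is the age of the current busy period. Either $A_{t+1}(r)=0$ or $A_{t+1}(r)=A_t(r)+1$.

As a function of $r$, $Q_t(r)$ is continuous on $[c,\infty)$ and locally piecewise linear on $(c,\infty)$, with right derivative $-A_t(r)$. Hence
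\begin{equation}
Q_t(c)-Q_t(b)=\int_c^bA_t(r)\,dr.
\label{eqn:age}
\end{equation}
Taking expectations and varying $b$ shows that $\E{A_0(r)}=-q'(r)$ for almost every $r>c$.

Let $D_t(c)=Q_t(c)+Y_t-Q_{t+1}(c)$ be the work which departs in time unit $t$. It lies in $[0,\lambda+c]$ and has mean $\lambda$. Summing over $t$ and using \eqref{eqn:age},
\begin{equation}
\sum_{t=0}^{n-1}(Y_t-\lambda)=\sum_{t=0}^{n-1}(D_t(c)-\lambda)+\int_c^b[A_n(r)-A_0(r)]\,dr+[Q_n(b)-Q_0(b)].
\label{eqn:split}
\end{equation}
A variable with values in $[0,n(\lambda+c)]$ and mean $n\lambda$ has variance at most $n^2\lambda c$, so the first term has norm at most $n\sqrt{\lambda c}$. Since $A_n(r)\leq A_0(r)+n$ and $Q_0(b)\leq Q_n(b)+n(\lambda+b)$, inequality \eqref{eqn:rise} gives
$$
\|A_n(r)-A_0(r)\|^2\leq-2nq'(r),\qquad\|Q_n(b)-Q_0(b)\|^2\leq2n(\lambda+b)q(b).
$$
Minkowski's inequality applied to \eqref{eqn:split} now proves the following.

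\begin{theorem}
\label{thm:ineq}
For every source, every $n\geq1$ and all $0<c\leq b$ with $q(c)<\infty$,
\begin{equation}
\sqrt{V(n)}\leq n\sqrt{\lambda c}+\sqrt{2n}\left[\int_c^b\sqrt{-q'(r)}\,dr+\sqrt{(\lambda+b)q(b)}\right].
\label{eqn:ineq}
\end{equation}
\end{theorem}

\subsection{Queuing results}

Let $1/2<H<1$ and $\liminf V(n)/n^{2H}\geq\sigma^2>0$. Suppose that $q(r)\leq Kr^{-\gamma}$ for $0<r\leq b$, and put $p=(\gamma+1)/2$. Integration by parts gives
$$
\int_c^b-q'(r)r^p\,dr\leq c^pq(c)+p\int_c^bq(r)r^{p-1}\,dr\leq\frac{K\gamma c^{p-\gamma}}{\gamma-p}.
$$
Also $\int_c^br^{-p}dr\leq c^{1-p}/(p-1)$. By the Cauchy--Schwarz inequality,
$$
\left(\int_c^b\sqrt{-q'(r)}\,dr\right)^2\leq\frac{4K\gamma c^{1-\gamma}}{(\gamma-1)^2}.
$$
Write $z=2H-1=1-1/\gamma$ and take $c=z^2\sigma^2n^{2H-2}/\lambda$ in \eqref{eqn:ineq}. Dividing by $n^H$ and letting $n\to\infty$,
$$
\sigma\leq z\sigma+\frac{\sqrt{8K\gamma}}{\gamma-1}\left(\frac{z^2\sigma^2}{\lambda}\right)^{(1-\gamma)/2}.
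$$
This rearranges to $K\geq\lambda(z^2\sigma^2/\lambda)^\gamma/(8\gamma)$.

A bound at a single load comes from taking $b=c$ and $n=\lfloor(\sigma^2/(16\lambda c))^\gamma\rfloor$. Then $n\sqrt{\lambda c}\leq\sigma n^H/4$, and for small $c$ inequality \eqref{eqn:ineq} gives $q(c)\geq\sigma^2n^{2H-1}/(8(\lambda+c))$. This is of order $c^{1-\gamma}$. The two calculations prove the next theorem.

\begin{theorem}
\label{thm:power}
Let $1/2<H<1$. Every source with $\liminf V(n)/n^{2H}\geq\sigma^2>0$ satisfies
\begin{equation}
\limsup_{c\to0}c^{1/(2-2H)}q(c)\geq\frac{(1-H)\lambda}{4}\left(\frac{(2H-1)^2\sigma^2}{\lambda}\right)^{1/(2-2H)}
\label{eqn:limsup}
\end{equation}
and
\begin{equation}
\liminf_{c\to0}c^{(2H-1)/(2-2H)}q(c)>0.
\label{eqn:liminf}
\end{equation}
\end{theorem}

Note that \eqref{eqn:limsup} concerns a sequence of loads, whereas \eqref{eqn:liminf} concerns all high loads. It will be seen that neither exponent can be increased.

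\section{Building sources with a given covariance}
\label{sec:build}

The sources are made from pulses of total work zero. In each pulse a long, slight excess of traffic is followed by a shorter, deeper deficit. The deficit supplies variance and also removes the queue which the excess has built.

\subsection{The covariance of a pulse}

For real $L\geq1$ define
$$
x_L=\frac{L-1}{L+1},\qquad e_L(s)=(1-x_L)x_L^s\quad(s=0,1,\dots),\qquad\Gamma_L(n)=\frac{x_L^{|n|}}{L},
$$
with $0^0=1$ and $e_L(s)=0$ for $s<0$. Both $e_L$ and $\Gamma_L$ sum to one over $\mz$, and $e_L\leq2/L$.

A {\em pulse family\/} has finitely or countably many levels $k=1,2,\dots$. To each type $T\in[1,\infty)$ it assigns, measurably, heights $h_k(T)\geq0$ and lengths $L_k(T)\geq3T$. For each $T$ the number of non-zero heights is finite and positive. Put $h_0(T)=\sum_{k\geq1}h_k(T)$ and $L_0(T)=T$. The pulse of type $T$ is
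$$
\psi_T=\sum_{k\geq1}g_{k,T}-g_{0,T},\qquad\text{where }g_{k,T}=h_k(T)e_{L_k(T)}.
$$
Let $\Psi_T(n)=\sum_s\psi_T(s)\psi_T(s+n)$. Summing a geometric series gives
$$
\frac12\sum_s\left[e_L(s)e_{L'}(s+n)+e_{L'}(s)e_L(s+n)\right]=\frac{L\Gamma_L(n)+L'\Gamma_{L'}(n)}{L+L'}.
$$
With $p_k=h_k/h_0$ it follows that $\Psi_T/h_0^2=\theta_T\Gamma_T-\sum_{k\geq1}\omega_k\Gamma_{L_k}$, where
$$
\theta_T=\sum_{k\geq1}p_k\frac{L_k-T}{L_k+T},\qquad\omega_k=2p_k\sum_{l\geq1}p_l\left[\frac{L_k}{L_k+T}-\frac{L_k}{L_k+L_l}\right].
$$
Here $1/2\leq\theta_T\leq1$ and $\omega_k\geq0$. Since $\psi_T$ sums to zero so does $\Psi_T$, whence $\sum\omega_k=\theta_T$. Therefore
\begin{equation}
\Psi_T=\theta_Th_0(T)^2\left[\Gamma_T-\int\Gamma_L\,\pi(T,dL)\right],
\label{eqn:pulsecov}
\end{equation}
where $\pi$ is a Markov transition kernel. It moves $T$ to one of the lengths $L_k(T)\geq3T$ with $k\geq1$ and $h_k(T)>0$.

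This allows a covariance to be matched exactly. Suppose that $h_0(T)=T$. Given a measure $u$ on $[1,\infty)$, define
\begin{equation}
v=\sum_{j\geq0}u\pi^j,\qquad\nu(dT)=\frac{v(dT)}{\theta_TT^2}\leq\frac{2v(dT)}{T^2}.
\label{eqn:green}
\end{equation}
If $\int T^{-1}v(dT)<\infty$ then $\nu$ is finite and, since $v=u+v\pi$ and $\Gamma_T\leq1/T$,
\begin{equation}
\int\Psi_T\,\nu(dT)=\int\Gamma_T\,u(dT).
\label{eqn:match}
\end{equation}

\subsection{Keeping the source bounded}

Pulses placed at Poisson times can pile up and make the traffic negative. To prevent this, pulses which would cause too much overlap are refused, and their mean intensity is used in their place.

Take any pulse family and any finite measure $\nu$ on $[1,\infty)$. Put $m_k=\int h_k\,d\nu$ for $k\geq0$. Assume that there are summable positive numbers $\varepsilon_k$ and a constant $B\geq1$ such that, for every $T$,
\begin{equation}
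h_k(T)\leq\varepsilon_kL_k(T)\quad(k\geq0),\qquad\sum_{k\geq0:\,h_k(T)>0}\frac{m_k}{\varepsilon_k}\leq B.
\label{eqn:cond}
\end{equation}
In particular $m_k\leq B\varepsilon_k$ for all $k$.

Let $N$ be a Poisson process on $\mathbb{R}\times[1,\infty)$ with intensity $\overline{N}(d\tau,dT)=d\tau\,\nu(dT)$. Define
$$
Z_k(\tau)=\sum_{(\tau',T')\in N:\,\tau'>\tau}g_{k,T'}(\lfloor\tau'\rfloor-\lfloor\tau\rfloor),
$$
so that $\E{Z_k(\tau)}\leq m_k$. Let $I(\tau,T)=1$ if $Z_k(\tau)\leq2B\varepsilon_k$ for all $k\geq0$ with $h_k(T)>0$, and let $I(\tau,T)=0$ otherwise. By Markov's inequality and \eqref{eqn:cond},
$$
\kappa_T=\int_0^1\Prob{I(\tau,T)=1}d\tau\geq\frac12.
$$
Define a non-negative random measure $M$ and a sequence $U$ by
$$
dM=\kappa_T^{-1/2}\left[I\,dN+(1-I)\,d\overline{N}\right],\qquad U_t=\int\psi_T(\lfloor\tau\rfloor-t)\,dM.
$$
The restrictions of $N$ to unit time intervals are iid and the construction commutes with integer shifts. Hence $U$ is stationary and ergodic, and the same is true of convergent sums of independent sequences of this kind.

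Consider first the covariance. The indicator $I(\tau,T)$ depends only on points with $\tau'>\tau$, so it is predictable when time is reversed. Thus $M$ has mean measure $\kappa_T^{-1/2}\overline{N}\leq\sqrt2\,\overline{N}$. Each $\psi_T$ sums to zero and $\int\sum_s|\psi_T(s)|\,d\nu\leq2m_0<\infty$. Therefore
$$
U_t=\int\kappa_T^{-1/2}I(\tau,T)\psi_T(\lfloor\tau\rfloor-t)\,d(N-\overline{N}).
$$
The integrand is bounded, because $g_{k,T}\leq2\varepsilon_k$, and so it is square integrable. The isometry for compensated Poisson integrals of predictable functions \cite[Chapter II]{ikeda} shows that $U$ has mean zero and covariance $\int\Psi_T\,d\nu$, the factor $\kappa_T$ cancelling on each unit interval.

Next consider the size of $G_k(t)=\int g_{k,T}(\lfloor\tau\rfloor-t)\,dM$. Among the points of $N$ with $\tau\geq t$, $I=1$ and $h_k(T)>0$, if there are any, let $\tau_*$ be the earliest time. Leaving aside the factors $\kappa_T^{-1/2}$, this point contributes at most $2\varepsilon_k$. Each $g_{k,T}$ is non-increasing on $s\geq0$, so the later points contribute at most $Z_k(\tau_*)\leq2B\varepsilon_k$. The integral against $\overline{N}$ contributes at most $m_k\leq B\varepsilon_k$. Hence
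\begin{equation}
0\leq G_k(t)\leq\sqrt2(2+3B)\varepsilon_k\leq8B\varepsilon_k.
\label{eqn:gk}
\end{equation}
This bounds $U_t=\sum_{k\geq1}G_k(t)-G_0(t)$.

Finally consider the queue. Fix a level $\ell$ and let $U'$ be defined like $U$, with the same $M$ but with the pulses $\psi'_T=\sum_{k=1}^\ell h_k(e_{L_k}-e_T)$. By \eqref{eqn:gk}, $U_t-U'_t\leq c$, where $c=8B\sum_{k>\ell}\varepsilon_k$. Put
$$
P_t=\int\sum_{s>\lfloor\tau\rfloor-t}\psi'_T(s)\,dM.
$$
The sum $\sum_{s\geq i}\psi'_T(s)$ is zero for $i\leq0$ and equals $\sum_{k=1}^\ell h_k(x_{L_k}^i-x_T^i)\geq0$ for $i\geq1$. So $P_t\geq0$. Since $\sum_{i\geq1}x_L^i=(L-1)/2$, its mean is at most $\sum_{k=1}^\ell\int h_kL_k\,d\nu$. When this is finite, $U'_t=P_{t+1}-P_t$ and so $\sum_{s=t-j}^{t-1}(U_s-c)\leq P_t$ for every $j$. These facts are collected in a lemma.

\begin{lemma}
\label{lem:build}
If $\nu$ is finite and \eqref{eqn:cond} holds, then $U$ is stationary and ergodic, with mean zero, covariance $\int\Psi_T\,d\nu$ and $|U_t|\leq8B\sum_{k\geq0}\varepsilon_k$. For every level $\ell$,
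\begin{equation}
q_U\Bigl(8B\sum_{k>\ell}\varepsilon_k\Bigr)\leq\sum_{k=1}^\ell\int h_kL_k\,d\nu.
\label{eqn:qu}
\end{equation}
\end{lemma}

\section{Finding all the queue length curves}
\label{sec:all}

In this section $R(t)=\int x^t\mu(dx)$ for $t\geq0$, where $\mu$ is a probability measure on $[0,1)$. It is assumed that $R$ is regularly varying at infinity with index $2H-2$, where $1/2<H<1$. Examples are $(1+t)^{2H-2}$ and the autocorrelation of the fractional ARIMA$(0,H-1/2,0)$ process.

\begin{theorem}
\label{thm:main}
Let $R$ be as above and let $\lambda>0$. There is a $\sigma_0>0$, depending only on $R$ and $\lambda$, such that for every $\sigma\in(0,\sigma_0]$ and every non-increasing $\phi:(0,1]\to(0,\infty)$ the following are equivalent.
\begin{itemize}
\item[(i)] Some source with $\liminf V(n)/(n^2R(n))>0$ has $q\approx\phi$.
\item[(ii)] $\displaystyle\liminf_{n\to\infty}\frac{1}{\sqrt{nR(n)}}\int_{R(n)}^1\sqrt{\frac{\phi(r)}{r}}\,dr>0$.
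\item[(iii)] Some ergodic source with values in $[0,2\lambda]$, mean $\lambda$ and covariance exactly $\sigma^2R(|n|)$ at every lag $n$ has $q\approx\phi$.
\end{itemize}
\end{theorem}

Since $R$ is decreasing, any source with autocorrelation $R$ has $V(n)\geq\var{Y_0}n^2R(n)$ and is covered by (i), whatever its variance. In particular (iii) implies (i). The other two implications are proved below. Write $\Phi(c)=\int_c^1\sqrt{\phi(r)/r}\,dr$.

\subsection{The test is necessary}

Assume (i). Take $c=aR(n)$ in \eqref{eqn:ineq}, with $a>0$ so small that the first term on the right is at most $\sqrt{V(n)}/2$ for large $n$. Take $b$ small and fixed. Convexity gives $-q'(r)\leq2q(r/2)/r$, and $q(r/2)\leq C\phi(r/C)$. Hence, for some $a'>0$,
$$
\sqrt{nR(n)}\leq C\Phi(a'R(n))+C.
$$
The last constant can be absorbed since $nR(n)\to\infty$. By regular variation there is an integer $j$ with $R(jn)\leq a'R(n)$ for large $n$. For large $n'$ and $n=\lfloor n'/j\rfloor$ this gives
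$$
\Phi(R(n'))\geq\Phi(a'R(n))\geq C^{-1}\sqrt{n'R(n')},
$$
which is (ii).

\subsection{Preparing the construction}

Now assume (ii). The source will be formed from two independent parts. The first makes the queue long enough. The second supplies the rest of the covariance without making the queue too long. From here until the end of the proof, the constants $C$ depend only on $R$.

Let $w(T)^2=\int_0^TR(t)\,dt$. Karamata's theorem and Potter's bounds \cite[Section 1.5]{bgt} give an $\eta>0$ such that, for all $T,y\geq1$,
\begin{equation}
C^{-1}\leq\frac{w(T)^2}{TR(T)}\leq C,\qquad C^{-1}y^\eta\leq\frac{w(yT)^2}{w(T)^2}\leq Cy^{1-\eta}.
\label{eqn:rv}
\end{equation}
Substituting $x=x_T$ in the definition of $R$ gives $R(|n|)=\int\Gamma_T(n)\,u_0(dT)$ for a measure $u_0$ on $[1,\infty)$ with $\int T^{-1}u_0(dT)=1$. Since $x_L\leq e^{-2/L}$, for $L\leq T$ one has $\sum_{|n|\leq T}\Gamma_L(n)\geq1-2e^{-2}>1/2$. Hence
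\begin{equation}
u_0([1,T])\leq2\sum_{|n|\leq T}R(|n|)\leq Cw(T)^2.
\label{eqn:umass}
\end{equation}
The masses $u_0([2^i,2^{i+1}))$ are unbounded. Otherwise
$$
\sum_{|n|\leq T}R(|n|)\leq\int\min(1,3T/L)\,u_0(dL)=O(\log T),
$$
contrary to the regular variation of $R$.

Put $d_1=\phi(c_1)$ and $d_k=\phi(c_k)-\phi(c_{k-1})$ for $k\geq2$. Let $F_0=0$ and $F_\ell=\sum_{k=1}^\ell\sqrt{c_kd_k}$. Then
$$
\Phi(c_\ell)\leq\sum_{k=1}^\ell\sqrt{c_k\phi(c_k)}\leq\sum_{k=1}^\ell\sqrt{c_k}\sum_{j=1}^k\sqrt{d_j}\leq4F_\ell.
$$
Consider the pairs $\ell\geq1$, $T\geq1$ with $c_\ell\leq R(T)$. On these, $F_\ell/w(T)$ is bounded away from zero. For large $T$ this follows from (ii) and \eqref{eqn:rv}, and for bounded $T$ from $F_1>0$. Multiplying $\phi$ by a constant does not affect the relation $q\approx\phi$. It may therefore be assumed that, for $\ell,T\geq1$,
\begin{equation}
F_\ell\geq2w(T)\quad\text{whenever}\quad c_\ell\leq R(T).
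\label{eqn:norm}
\end{equation}
In particular $F_\ell\to\infty$.

\subsection{Making the queue long enough}

Form a set $S$ of integers by starting from $1$ and repeatedly adding the first $k$ at which $\phi(c_k)$ is at least twice its value at the previous member. For every $\ell\geq1$,
\begin{equation}
\sum_{k\in S,\,k\leq\ell}\phi(c_k)\leq2\phi(c_\ell),\qquad\max_{k\in S,\,k\leq\ell}\phi(c_k)\geq\phi(c_\ell)/2.
\label{eqn:double}
\end{equation}
For $k\in S$ choose distinct powers of two $T_k\geq4\phi(c_k)/c_k$ and measures $u_k\leq u_0$, carried by $[T_k,2T_k)$, with total mass $c_k\phi(c_k)$. The unboundedness just shown makes this possible, with all the $T_k$ as large as desired.

Apply lemma \ref{lem:build} to the family with a single level given by
$$
h_1(T)=c_kT,\quad L_1(T)=3T,\quad\varepsilon_0=\varepsilon_1=c_k,\quad\nu(dT)=\frac{2u_k(dT)}{c_k^2T^2}.
$$
Here $\theta_T=1/2$ and $m_0=m_1\leq2\phi(c_k)/T_k\leq c_k/2$, so \eqref{eqn:cond} holds with $B=1$. The result is a sequence $W^k$ with covariance $\int(\Gamma_T-\Gamma_{3T})\,u_k(dT)$ and with
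\begin{equation}
|W^k_t|\leq16c_k,\qquad q_{W^k}(0)\leq6\phi(c_k).
\label{eqn:wupper}
\end{equation}

A matching lower bound comes from theorem \ref{thm:ineq}. Direct summation gives
$$
\frac1n\sum_{|j|<n}(n-|j|)\Gamma_T(j)=1-\frac{(T^2-1)(1-x_T^n)}{2Tn}.
$$
As $n\to\infty$ this is $1-\chi(T/n)+o(1)$, uniformly for $1\leq T/n\leq6$, where $\chi(y)=(y/2)(1-e^{-2/y})$ is strictly increasing. So there is an absolute constant $\eta_0\in(0,1)$ such that, once the $T_k$ are large enough, a sum of $n=T_k$ consecutive terms of $W^k$ has variance at least $\eta_0nc_k\phi(c_k)$.

Apply \eqref{eqn:ineq} to the source $16c_k+W^k$, with $n=T_k$, $b=16c_k$ and $c\to0$. Note that $q_{W^k}(b)=0$. Split the integral at $\delta c_k$, where $\delta=\eta_0/48$, and use the Cauchy--Schwarz inequality on each part. This gives
$$
\sqrt{\eta_0c_k\phi(c_k)/2}\leq\sqrt{6\delta c_k\phi(c_k)}+\sqrt{16c_k\,q_{W^k}(\delta c_k)},
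$$
whence
\begin{equation}
q_{W^k}(\delta c_k)\geq\eta_0\phi(c_k)/128.
\label{eqn:wlower}
\end{equation}

Take the $W^k$ independent and put $W=\sum_{k\in S}W^k$. Then $|W_t|\leq16$, and the terms with $k>\ell$ sum to at most $16c_\ell$. From \eqref{eqn:subadd}, \eqref{eqn:jensen} and \eqref{eqn:double}--\eqref{eqn:wlower},
\begin{equation}
q_W(16c_\ell)\leq12\phi(c_\ell),\qquad q_W(\delta c_\ell)\geq\eta_0\phi(c_\ell)/256.
\label{eqn:w}
\end{equation}
Subtracting the covariance of $W$ from $R$ leaves $\int\Gamma_T\,u(dT)$, where $u$ is obtained from $u_0$ by moving each portion $u_k$ from $T$ to $3T$. This $u$ is a non-negative measure and $u([1,T])\leq u_0([1,T])$.

\subsection{Supplying the remaining covariance}

Let $J_k=(F_{k-1},F_k]$, so that $|J_k|^2=c_kd_k$. Define a pulse family by
\begin{equation}
h_k(T)=T\,\frac{|J_k\cap[w(T),2w(T)]|}{w(T)},\qquad L_k(T)=3T+\frac{h_k(T)}{c_k}\qquad(k\geq1).
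\label{eqn:family}
\end{equation}
Since $F_\ell\to\infty$, finitely many heights are non-zero for each $T$, and $h_0(T)=T$. Let $v$ and $\nu$ be given by \eqref{eqn:green} for the measure $u$ just found. The kernel $\pi$ at least triples $T$. Hence, by \eqref{eqn:rv} and \eqref{eqn:umass},
\begin{equation}
v([1,T])\leq\sum_{j:\,3^j\leq T}u([1,3^{-j}T])\leq Cw(T)^2
\label{eqn:vmass}
\end{equation}
and
\begin{equation}
\int_{[T,\infty)}L\,\nu(dL)\leq2\int_{[T,\infty)}\frac{v(dL)}{L}\leq C\sum_{j\geq0}\frac{w(2^{j+1}T)^2}{2^jT}\leq CR(T).
\label{eqn:tail}
\end{equation}
In particular \eqref{eqn:match} applies.

The next step is to check \eqref{eqn:cond} with $\varepsilon_k=c_k$ for $k\geq0$. The first part is immediate from \eqref{eqn:family}, and $m_0\leq C$ by \eqref{eqn:tail}. If $k\geq1$ and $h_k(T)>0$ then $F_{k-1}<2w(T)$, and it follows that
\begin{equation}
R(T)\leq2c_k.
\label{eqn:slope}
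\end{equation}
For $k\geq2$ this comes from \eqref{eqn:norm}, and for $k=1$ from $R\leq1$. Since $h_k(T)\leq T$ and $R$ is continuous and decreasing on $[1,\infty)$, \eqref{eqn:tail} and \eqref{eqn:slope} give $m_k\leq Cc_k$.

Now fix $T$, and let $k'$ and $k''$ be the first and last levels $k\geq1$ with $h_k(T)>0$. If $k>k'$ and $h_k(T')>0$ then $2w(T')>F_{k'}>w(T)$, so $T'\geq T/C$ by \eqref{eqn:rv}. Therefore, by \eqref{eqn:rv}, \eqref{eqn:tail} and \eqref{eqn:slope},
$$
\sum_{k'<k\leq k''}\frac{m_k}{c_k}\leq\frac{1}{c_{k''}}\int_{T'\geq T/C}T'\,\nu(dT')\leq\frac{CR(T)}{c_{k''}}\leq C.
$$
The terms with $k=0$ and $k=k'$ have already been bounded. So \eqref{eqn:cond} holds with $B$ depending only on $R$. Let $U$ be the sequence given by lemma \ref{lem:build}, taken independent of $W$.

It remains to estimate the right hand side of \eqref{eqn:qu}, which is
\begin{equation}
3\int T\sum_{k=1}^\ell h_k(T)\,\nu(dT)+\sum_{k=1}^\ell\frac{1}{c_k}\int h_k^2\,d\nu.
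\label{eqn:cost}
\end{equation}
By \eqref{eqn:vmass}, $v(\{T:w(T)\leq y\})\leq Cy^2$ for every $y>0$. Only types with $w(T)<F_\ell$ contribute to the first term. That term is therefore at most
$$
6v(\{T:w(T)<F_\ell\})\leq CF_\ell^2\leq C\Bigl(\sum_{k=1}^\ell c_k\Bigr)\Bigl(\sum_{k=1}^\ell d_k\Bigr)\leq C\phi(c_\ell).
$$
For the second term, group the types according to the integer $i$ with $2^i\leq w(T)<2^{i+1}$. The $i$th group has $v$-measure at most $C4^i$, so
$$
\int h_k^2\,d\nu\leq C\sum_{i\in\mz}\left|J_k\cap[2^i,2^{i+2}]\right|^2\leq2C|J_k|^2=2Cc_kd_k.
$$
The second term is thus also at most $C\phi(c_\ell)$. Hence $q_U(8Bc_\ell)\leq C\phi(c_\ell)$.

The sequence $X=U+W$ is ergodic, with mean zero and covariance $R$. It satisfies $|X_t|\leq16B+16$. From \eqref{eqn:subadd}, \eqref{eqn:jensen} and \eqref{eqn:w},
$$
q_X((8B+16)c_\ell)\leq C\phi(c_\ell),\qquad q_X(\delta c_\ell)\geq C^{-1}\phi(c_\ell)
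$$
for all $\ell\geq1$. Both $q_X$ and $\phi$ are monotone, so $q_X\approx\phi$. With $\sigma_0=\lambda/(16B+16)$, the source $\lambda+\sigma X$ satisfies (iii). This completes the proof of theorem \ref{thm:main}.

\subsection{A special case --- on/off sources}

Take $R(t)=(1+t)^{2H-2}$. Condition (ii) becomes
\begin{equation}
\liminf_{c\to0}c^{(\gamma-1)/2}\Phi(c)>0.
\label{eqn:powertest}
\end{equation}
For $\phi(c)=c^{-\beta}$ this holds exactly when $\beta\geq\gamma$. Given $p\in(0,1)$, apply theorem \ref{thm:main} with $\lambda=\min(p,1-p)$ and add a constant, to obtain a source $\Lambda$ with mean $p$ and values in $[0,1]$. Conditionally on $\Lambda$, let the $Y_t\in\{0,1\}$ be independent with means $\Lambda_t$. Then $Y$ is ergodic and has the covariance of $\Lambda$ at every non-zero lag.

By Hoeffding's lemma, $\exp(4c\sum_{s=1}^k(Y_{-s}-\Lambda_{-s})-2c^2k)$ is a supermartingale in $k$, given $\Lambda$. The queue for $Y-\Lambda$ with spare capacity $c/2$ therefore exceeds $y$ with probability at most $e^{-4cy}$. By \eqref{eqn:subadd} and \eqref{eqn:jensen},
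$$
q_\Lambda(c)\leq q_Y(c)\leq q_\Lambda(c/2)+\frac{1}{4c}.
$$
Since $\beta>1$, the last term is negligible. This gives the following result.

\begin{theorem}
\label{thm:onoff}
Let $1/2<H<1$ and $0<p<1$. There is a $\sigma>0$ such that, for every finite $\beta\geq1/(2-2H)$, some ergodic source with values in $\{0,1\}$ has mean $p$, covariance $\sigma^2(1+n)^{2H-2}$ at every lag $n\geq1$, and $q(c)\approx c^{-\beta}$.
\end{theorem}

These sources all have the same joint distribution at any two times. By \eqref{eqn:limsup}, no source with this covariance has $q(c)\approx c^{-\beta}$ for a smaller $\beta$.

\section{The boundary case --- uncorrelated arrivals}
\label{sec:white}

Putting $H=1/2$ in the exponent $\gamma$ suggests the classical order $1/c$. However, the constant in \eqref{eqn:limsup} vanishes there, and the correct order has a logarithmic factor.

For the lower bound, suppose that $\liminf V(n)/n\geq\sigma^2>0$ and that $q(c_k)\leq K2^k/k^2$ for all $k\geq k_0$. Take $k_0$ so large that $c_{k_0}\leq\lambda$ and $k_0\geq6+\log_2\lambda$. For $k>k_0$ let
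$$
P^k_t=Q_t(c_k)-Q_t(c_{k-1}),\qquad a_k(j)=2^{-j/2}\|P^k_{2^j}-P^k_0\|.
$$
By \eqref{eqn:age}, $P^k$ rises by at most $c_k$ in one time unit. Its increment is $D_t(c_{k-1})-D_t(c_k)$, so it falls by at most $2\lambda$. For $y\geq0$,
$$
\sum_{j\geq1}2^{-j}\min(y,c_k2^j)\min(y,2\lambda2^j)\leq c_ky\left(5+\log_2\frac{2\lambda}{c_k}\right)\leq2kc_ky.
$$
Indeed the terms with $2^j<y/(2\lambda)$ sum to at most $2c_ky$, as do those with $2^j>y/c_k$, and each remaining term equals $c_ky$. Hence \eqref{eqn:risefall} gives
$$
\sum_{j\geq1}a_k(j)^2\leq16kc_kq(c_k)\leq16K/k.
$$
Now use \eqref{eqn:split} with $b=c_{k_0}$, $c=c_{2\ell}$ and $n=2^j$, where $\ell$ is large and $1\leq j\leq\ell$. This gives
$$
\sqrt{2^{-j}V(2^j)}\leq\sqrt{\lambda2^{-\ell}}+\sum_{k=k_0+1}^{2\ell}a_k(j)+2^{-j/2}\|Q_{2^j}(b)-Q_0(b)\|.
$$
The last term tends to zero as $j\to\infty$, by the first inequality in \eqref{eqn:rise} and dominated convergence. Take the root mean square over $j=1,\dots,\ell$, use Minkowski's inequality and let $\ell\to\infty$. The result is
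$$
\sigma\leq\limsup_{\ell\to\infty}\frac{1}{\sqrt\ell}\sum_{k=1}^{2\ell}4\sqrt{K/k}\leq8\sqrt{2K},
$$
so $K\geq\sigma^2/128$.

For the upper bound, let $u$ be the unit mass at $T=1$. Note that $\Gamma_1(n)$ is one at $n=0$ and zero elsewhere. Let $i(T)$ be the integer $i$ with $8^{i-1}\leq T<8^i$. Put $h_k(T)=T/i(T)$ for $i(T)<k\leq2i(T)$, and $h_k(T)=0$ for all other $k\geq1$. As before, take $L_k=3T+h_k/c_k$ and $\varepsilon_k=c_k$, and define $v$ and $\nu$ by \eqref{eqn:green}.

Now $v$ is the occupation measure of a Markov chain which starts at $1$ and at least triples at each step. So $\int_{[T,\infty)}L^{-1}v(dL)\leq3/(2T)$, and \eqref{eqn:match} applies. If $k\geq1$ and $h_k(T)>0$ then $k/2\leq i(T)<k$. Hence $m_0\leq3$ and $m_k\leq3\cdot8^{1-k/2}$. The series $\sum m_k/c_k$ converges, and so \eqref{eqn:cond} holds. Lemma \ref{lem:build} gives a bounded ergodic sequence $U$ with covariance $\Gamma_1$.

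The chain makes at most $2\ell$ visits to $[1,8^\ell)$, so the first term of \eqref{eqn:cost} is at most $12\ell$. A step from $T$ multiplies it by at least $2^{i(T)+1}/i(T)\geq2^{i(T)/2}$. While $k/2\leq i(T)<k$ this factor is at least $2^{k/4}$ and $T<2^{3k}$. The chain therefore makes at most $12$ visits to this set, whence $\int h_k^2\,d\nu\leq96/k^2$. It follows that
$$
q_U(8Bc_\ell)\leq12\ell+96\sum_{k=1}^\ell\frac{2^k}{k^2}\leq\frac{C2^\ell}{\ell^2}.
$$
Adding a small multiple of $U$ to a positive constant gives a source, and completes the proof of the following.

\begin{theorem}
\label{thm:white}
Every source with $\liminf V(n)/n\geq\sigma^2>0$ satisfies
$$
\limsup_{c\to0}c\,(\log_2(1/c))^2q(c)\geq\sigma^2/128.
$$
There is a bounded ergodic source, with uncorrelated arrivals and positive variance, for which $q(c)=O(1/(c\log^2(1/c)))$ as $c\to0$.
\end{theorem}

For independent arrivals with variance $\sigma^2$, $q(c)\sim\sigma^2/(2c)$. Thus a source can have the second order statistics of independent traffic and yet a queue which is smaller by an unbounded factor.

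\section{Tests of sharpness}
\label{sec:tests}

Two exactly soluble sources show that neither of the coefficients $1$ and $\sqrt2$ in \eqref{eqn:ineq} can be reduced. First let $Y_t$ be constant in $t$, equal to $0$ or $\lambda+c$ at random, with mean $\lambda$. Then $q(c)=0$ and $V(n)=n^2\lambda c$, which is equality with $b=c$. Secondly, for an integer $L\geq2$, let $\lambda=(L-1)b$. Take a periodic source with a uniform phase which is {\em on\/} at rate $\lambda+b$ for $L-1$ time units and {\em off\/} for one. Then $q(r)=(L-1)(b-r)/2$ for $0<r\leq b$, and $V(1)=(L-1)b^2$. This gives equality at $n=1$ in the limit $c\to0$.

Theorem \ref{thm:onoff} shows that the exponent in \eqref{eqn:limsup} is the best possible. To test \eqref{eqn:liminf}, let $r_0=1$ and $r_j=2^{-j!}$ for $j\geq1$. Put $\phi=r_{j+1}^{1-\gamma}/r_j$ on $(r_{j+1},r_j]$. If $r_{j+1}/2<c\leq r_j/2$ then the interval $(r_j/2,r_j]$ alone gives
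$$
\Phi(c)\geq\tfrac12r_{j+1}^{(1-\gamma)/2}\geq\tfrac12(2c)^{(1-\gamma)/2}.
$$
So \eqref{eqn:powertest} holds, and theorem \ref{thm:main} gives a source with autocorrelation $(1+n)^{2H-2}$ and $q\approx\phi$. At a suitable constant multiple of the points $r_{j+1}$, this source has $q(c)\leq c^{1-\gamma-o(1)}$. Since $\gamma-1=(2H-1)/(2-2H)$, the exponent in \eqref{eqn:liminf} is also the best possible.

This exponent is less than one exactly when $H<3/4$. For $1/2<H<3/4$, therefore, a long-range dependent source can have a shorter expected queue than independent traffic along a sequence of loads tending to one. For $H>3/4$ it cannot.

\section{Conclusions}

Long-range dependence with Hurst parameter $H\in(1/2,1)$ always has a cost in heavy traffic, and the least exponent which can describe that cost is $1/(2-2H)$. For completely monotone, regularly varying autocorrelations, the integral test of theorem \ref{thm:main} is the only restriction on a finite queue length curve, up to constant factors on both axes. The Gaussian exponent $H/(1-H)$ and the infinite expected queue of heavy-tailed on periods are thus properties of those models which do not follow from their correlations. The results concern infinite buffers and loads near one, and the sources which match a covariance exactly have a variance which is small compared with the square of their mean.

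\end{document}
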